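# Sharp Iteration Times and the Near-Optimality of Ramanujan Topologies for Distributed Machine Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—When executors wait only for their neighbours, the topology sets both the duration of an iteration and the number of iterations needed. We bound the duration from below through the spectral gap and from above through the degree, for every distribution of computation times with finite mean. On large $d$-regular Ramanujan graphs the two bounds agree asymptotically for every heavy-tailed distribution. For every light-tailed one they differ by a factor of at most $\ln(d+1)/\ln(d-1)$. It follows that a random regular graph of suitable degree asymptotically minimizes the standard convergence-time estimate over all undirected topologies and consensus weights, to within 0.2% for heavy tails and 3.4% for light tails.**

## I. Introduction

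In consensus-based training, each executor alternates between computing a gradient and averaging its model with those of its neighbours. Dense dependencies spread information quickly, but they also spread the delays caused by stragglers. How much delay must a network accept in order to mix at a given rate? Which network accepts the least?

Neglia, Calbi, Towsley and Vardoyan [1] measure this tradeoff by $\theta/\gamma$, where $\theta$ is the average duration of an iteration and $\gamma$ is the spectral gap. Their rigorous estimate of $\theta$ [1, Prop. III.3] needs a finite moment generating function and leaves a wide interval, for instance $1\le\theta\le8$ for uniform times. They therefore choose the topology with a heuristic formula, within two families of graphs. Other work gives upper bounds in terms of the degree [2]–[4] and scaling laws for large networks [5]–[7]. To our knowledge, none of it identifies the leading constant on expanders with heavy tails, or gives a sharp lower bound at a prescribed spectral gap. Comparing one expander with another requires such constants.

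We define a function $\Phi_n(b)$ that depends only on the distribution, the number of nodes $n$, and a branching rate $b$. We then prove three statements for large $n$.

- Every undirected network with $\gamma\ge1-2\sqrt b/(b+1)$ has $\theta\ge(1-o(1))\Phi_n(b)$, whatever its degrees and weights. A version with a smaller $b$ holds for directed networks.
- A $d$-regular Ramanujan graph attains this bound, with $b=d-1$, for every heavy-tailed distribution. It nearly attains it for every light-tailed one.
- Random regular graphs nearly minimize $\theta/\gamma$ among all undirected networks. For the Pareto times of [1], degree 63 is optimal to within a factor $1+10^{-6}$.

Sect. II describes the model. Sect. III states and proves the bounds, and Sect. IV uses them to select the topology. Sect. V evaluates the results for the distributions in [1]. Sect. VI covers earlier work and the limits of our analysis.

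## II. Notation and Background

The *dependency graph* $\mathcal G=(\mathcal V,\mathcal E)$ is strongly connected and has $n$ nodes. An edge $(j,i)$ means that $i$ waits for $j$, and $N_i$ is the set of predecessors of $i$. The graph is *undirected* if every edge comes with its reverse.

The computation times $\tau_i(k)$ are i.i.d. copies of $\tau\ge0$, with $\mathbb E[\tau]=1$. Let $M(\lambda)=\mathbb E[e^{\lambda\tau}]$. We call $\tau$ *light-tailed* if $M(\lambda)<\infty$ for some $\lambda>0$, and *heavy-tailed* otherwise. Its distribution stays fixed as $n\to\infty$, and $n$ may range over any infinite set of integers.

Node $i$ completes iteration $k$ at time
$$T_i(k)=\tau_i(k)+\max_{j\in N_i\cup\{i\}}T_j(k-1),\qquad T_i(0)=0.$$
We call $(y,t)$ a *site* in *layer* $t$. Its weight is $\tau_y(t)$ if $t\ge1$, and zero if $t=0$. A *path* visits one site in each of a run of consecutive layers, and at each step it follows an edge or stays at the same node. Then $T(k)=\max_iT_i(k)$ is the largest total weight of a path from layer $0$ to layer $k$. By [1, Prop. III.2], $T(k)/k$ converges almost surely to a constant $\theta(\mathcal G)$. The means converge too, because $T(k)$ is at most the sum of all weights in the first $k$ layers.

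A *consensus matrix* $P=(p_{ij})$ is doubly stochastic, with $p_{ij}>0$ only if $j\in N_i\cup\{i\}$. Its second singular value is $\sigma(P)=\|P-\mathbf 1\mathbf 1^\intercal/n\|$, and its spectral gap is $\gamma(P)=1-\sigma(P)$. The distributed subgradient method reaches accuracy $\epsilon$ in $O(1/(\epsilon^2\gamma))$ iterations [1, Eq. (7)]. As in [1, Sect. IV], we rank designs by
$$J(\mathcal G,P)=\theta(\mathcal G)/\gamma(P).$$

For $b>1$, put
$$\sigma_b=\frac{2\sqrt b}{b+1},\qquad g(b)=1-\sigma_b .$$
A sequence of undirected $d$-regular graphs is *near-Ramanujan* if $\limsup\sigma(P_n)\le\sigma_{d-1}$, where $P_n$ is the adjacency matrix divided by $d$.

We use three known results.

*Friedman's theorem* [8]. For fixed $d\ge3$ and $\varepsilon>0$, a uniformly random $d$-regular graph has $\sigma(P_n)\le\sigma_{d-1}+\varepsilon$ with probability tending to one.

*Cramér's theorem* [9, Sect. 2.2]. For independent copies $\tau_1,\tau_2,\dots$ of $\tau$,
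$$\lim_{j\to\infty}\frac1j\ln\mathbb P(\tau_1+\dots+\tau_j\ge aj)=-\sup_{\lambda\ge0}\{\lambda a-\ln M(\lambda)\}.$$

*Tanner's inequality* [10]. Let $\Gamma(A)$ consist of a nonempty set $A$ and its successors, and let $\alpha=|A|/n$. Then
$$|\Gamma(A)|\ge\frac{|A|}{\alpha+\sigma(P)^2(1-\alpha)}.\tag{1}$$
This is the Cauchy–Schwarz inequality for $P\mathbf 1_A$, which has sum $|A|$ and vanishes outside $\Gamma(A)$.

## III. Convergence speed: the duration of an iteration

### A. Main result

For light-tailed $\tau$, define
$$\Phi_n(b)=\inf_{\lambda>0}\frac{\ln b+\ln M(\lambda)}{\lambda}.\tag{2}$$
This is the speed of a branching random walk [11], and it does not depend on $n$.

For heavy-tailed $\tau$, let $Q(m)=\inf\{z\ge0:\mathbb P(\tau>z)\le1/m\}$, so that
$$\mathbb P(\tau>Q(m))\le1/m\le\mathbb P(\tau\ge Q(m)).$$
Consider a single machine of *speed* $b$ that can run two kinds of jobs.

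- *Free jobs.* For each integer $2\le m\le n$ there is an unlimited supply of jobs of duration $\log_bm$ and value $Q(m)$. They may run at any time.
- *Timed jobs.* Take a Poisson process of points $(t,z)$ with intensity $n\,dt\,\mathbb P(\tau\in dz)$ on $z>Q(n)$. Each point is a job of value $z$ that, if accepted, occupies $(t-\log_bn,\,t]$.

Let $R(k)$ be the largest total value of non-overlapping jobs inside $(0,k]$, chosen with full knowledge of the points. Define
$$\Phi_n(b)=\lim_{k\to\infty}\mathbb E[R(k)]/k.\tag{3}$$
The limit exists by superadditivity, and it is finite because $\tau$ is integrable. No graph enters this definition. Proposition III.5 evaluates it for power-law tails.

**Theorem III.1.** *Fix $b>1$ and $d\ge3$. Let $\mathcal G_n$ be dependency graphs on $n$ nodes with consensus matrices $P_n$.*

*(a) Suppose that one of the following holds:*

- *(U) the graphs are undirected and $\limsup\sigma(P_n)\le\sigma_b$;*
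- *(D) $\limsup\sigma(P_n)\le b^{-1/2}$.*

*Then $\theta(\mathcal G_n)\ge(1-o(1))\Phi_n(b)$.*

*(b) Suppose that all in-degrees are at most $d$. For light-tailed $\tau$, we have $\theta(\mathcal G_n)\le\Phi_n(d+1)$. For heavy-tailed $\tau$, we have $\theta(\mathcal G_n)\le(1+o(1))\Phi_n(d)$, which improves to $(1+o(1))\Phi_n(d-1)$ if the graphs are undirected.*

We first record some properties of $\Phi_n$.

**Lemma III.2.** *For $1<b\le b'$,*
$$\Phi_n(b)\le\Phi_n(b')\le\frac{\ln b'}{\ln b}\,\Phi_n(b).\tag{4}$$
*For heavy-tailed $\tau$ the following also hold.*

*(i) Multiplying the Poisson intensity by $c\ge1$ multiplies the optimal rate by at most $c$.*

*(ii) $\Phi_n(b)\ge Q(m)/\log_bm$ for $2\le m\le n$, and $\Phi_n(b)\to\infty$.*

*(iii) If $L=\log_bn\ge1$, then $n\,\mathbb E[\tau;\tau>Q(n)]\le e^2L\,\Phi_n(b)$.*

*Proof.* For light tails, (4) follows from $\ln M\ge0$. For heavy tails, a faster machine can run any schedule of a slower one. Conversely, stretching time by $\ln b'/\ln b$ turns a schedule at speed $b'$ into one at speed $b$, for a Poisson process of smaller intensity. This proves (4).

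For (i), retain each timed job with probability $1/c$. For (ii), repeat a single free job. The ratio $Q(m)/\ln m$ is unbounded, since otherwise $\tau$ would have an exponential tail. For (iii), retain each timed job with probability $1/L$, and accept it if no other retained point lies within time $L$ of it. Timed jobs arrive at rate at most one, so a retained job is accepted with probability at least $e^{-2}$. □

By Theorem III.1 and (4), near-Ramanujan graphs of degree $d$ satisfy
$$\theta\sim\Phi_n(d-1)\quad\text{for heavy tails},\tag{5}$$
$$1-o(1)\le\frac{\theta}{\Phi_n(d-1)}\le\frac{\ln(d+1)}{\ln(d-1)}\quad\text{for light tails}.\tag{6}$$
For every heavy-tailed distribution, these graphs are thus asymptotically the slowest undirected networks of maximum degree $d$. They are also asymptotically the fastest undirected networks whose spectral gap is at least $g(d-1)$.

### B. From the spectral gap to well-spread paths

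Both lower bounds rest on the following fact, which needs no assumption on the degrees.

**Proposition III.3.** *Assume (U) or (D), and let $1<w<b$. There is $\eta>0$ such that the following holds for all large $n$. For every node $x$ and integer $0\le r\le\log_wn$, there is a random path $(x_t,t)_{0\le t\le r}$ with $x_0=x$ and*
$$\mathbb P(x_t=y)\le\eta^{-1}w^{-t}\qquad\text{for all }y,t.\tag{7}$$

*Proof.* Write $\sigma=\sigma(P_n)$. Choose $\delta\in(0,1)$ so that, for large $n$, we have $\sigma+\delta\le(1-\delta)\sigma_w$ in case (U) and $\sigma^2+\delta\le1/w$ in case (D). Let $\eta=\delta/(2w)$.

Give each site in layer $t$ capacity $w^{-t}$. Let $\Pi$ be a set of sites that meets every path from $(x,0)$ to layer $r$. We show that $\operatorname{cap}(\Pi)\ge\eta$. The max-flow min-cut theorem then gives a flow of value at least $\eta$. Decomposing it into paths and normalizing gives (7).

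We may assume $(x,0)\notin\Pi$. Let $A_t$ be the set of nodes $y$ for which some path from $(x,0)$ to $(y,t)$ avoids $\Pi$. Then $A_0=\{x\}$ and $A_r=\emptyset$. Put $U=\bigcup_tA_t$. A path may stay at any node it reaches, so $\Pi$ contains a site at each node of $U$. Hence $\operatorname{cap}(\Pi)\ge|U|w^{-r}\ge|U|/n$, and we may assume $|U|\le\delta n$.

*Case (D).* Let $\Pi_t$ be the part of $\Pi$ in layer $t$. By (1), $|A_{t+1}|\ge w|A_t|-|\Pi_{t+1}|$. Dividing by $w^{t+1}$ and summing gives $\operatorname{cap}(\Pi)\ge1$.

*Case (U).* Replace $P$ by $(P+P^\intercal)/2$. This is again a consensus matrix, and its second singular value is at most $\sigma$. Define
$$s(y)=\min\{t:y\in A_t\},\qquad f(y)=w^{-s(y)/2},$$
with $s=\infty$ and $f=0$ outside $U$.

Call an ordered pair of neighbours $(y,y')$ *blocked* if $y\in U$ and $s(y')>s(y)+1$. In that case $(y',s(y)+1)\in\Pi$. Since the columns of $P$ sum to one,
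$$\sum_{(y,y')\text{ blocked}}p_{yy'}f(y)^2\le\sum_{(y',t)\in\Pi}w^{-(t-1)}=w\operatorname{cap}(\Pi).$$

Take $y,y'$ with $p_{yy'}>0$ and $s(y)\le s(y')$. If the pair is not blocked, $f(y')$ equals $f(y)$ or $f(y)/\sqrt w$, and so
$$2f(y)f(y')\ge\sigma_w\big(f(y)^2+f(y')^2\big).$$
If it is blocked, the same inequality holds after subtracting $2\sigma_wf(y)^2$ from the right side. Summing over pairs gives
$$\langle f,Pf\rangle\ge\sigma_w\big(\|f\|^2-2w\operatorname{cap}(\Pi)\big).$$
On the other hand, $f$ is supported on at most $\delta n$ nodes, so
$$\langle f,Pf\rangle\le\sigma\|f\|^2+\frac1n\Big(\sum_yf(y)\Big)^2\le(1-\delta)\sigma_w\|f\|^2.$$
As $\|f\|\ge f(x)=1$, we obtain $\operatorname{cap}(\Pi)\ge\delta/(2w)$. □

**Corollary III.4.** *In the same setting, at least $\eta m/w$ nodes can be reached from $x$ within $\log_wm$ steps, for $1\le m\le n$. For each $\varepsilon>0$ there is a constant $K$ such that at least $(1-\varepsilon)n$ nodes can be reached within $\log_wn+K$ steps.*

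*Proof.* The first claim follows from (7) with $t=r=\lfloor\log_wm\rfloor$. For the second, start from $m=n$. If a fraction $\alpha$ of the nodes has been reached, (1) shows that one more step multiplies $\alpha/(1-\alpha)$ by at least $\sigma^{-2}$. This factor is bounded away from one. □

### C. Light tails

*Proof of Theorem III.1(b).* There are at most $n(d+1)^k$ paths from layer $0$ to layer $k$. Therefore $\mathbb E[e^{\lambda T(k)}]\le n((d+1)M(\lambda))^k$, and Jensen's inequality gives the bound. This step is classical [2]–[4]. □

*Proof of Theorem III.1(a).* Put $c=\Phi_n(b)$ and fix $0<a<c$. For $\lambda\ge0$,
$$\lambda a-\ln M(\lambda)\le\min\{\lambda a,\ \ln b-\lambda(c-a)\}\le(a/c)\ln b.$$
Choose $b^{a/c}<w_0<w<b$. By Cramér's theorem there is an integer $j$ with
$$q:=\mathbb P(\tau_1+\dots+\tau_j\ge aj)\ge w_0^{-j}.$$
Let $r$ be the largest multiple of $j$ not exceeding $\log_wn$. Fix a node $x$, take the random path of Proposition III.3, and let $\mu_t$ be the law of $x_t$.

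Two copies of this path may separate and meet many times, so we first turn it into a tree. Each site $(y,t)$ with $t\ge1$ and $\mu_t(y)>0$ chooses a parent according to the law of $x_{t-1}$ given $x_t=y$. These choices are independent of one another and of the weights. Let $\pi_y$ be the line of ancestors of $(y,r)$. It is a path from $(x,0)$.

Sample $y,y'$ independently from $\mu_r$. Read backwards, their lines can be coupled with two independent Markov chains with marginals $\mu_t$ until they meet. From then on they coincide. The probability that their highest common layer is $t$ is thus at most
$$\sum_y\mu_t(y)^2\le\eta^{-1}w^{-t}.\tag{8}$$

Divide layers $1,\dots,r$ into blocks of length $j$. Call a path *rich* if its weight in every block is at least $aj$, and set
$$Z=q^{-r/j}\sum_y\mu_r(y)\mathbf 1\{\pi_y\text{ is rich}\}.$$
Then $\mathbb E[Z]=1$. Two lines with highest common layer $t$ share weights only in the first $\lceil t/j\rceil$ blocks. Both are therefore rich with probability at most $q^{2r/j-\lceil t/j\rceil}$. By (8),
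$$\mathbb E[Z^2]\le\frac1{\eta q}\sum_{t\ge0}(w_0/w)^t=:C.$$
Hence a rich path exists with probability at least $1/C$, where $C$ does not depend on $n$ or $x$.

Truncate all weights at $aj$, which keeps rich paths rich. Let $X$ be the largest truncated weight of a path from $(x,0)$ to layer $r$. Changing one layer changes $X$ by at most $aj$, so the Efron–Stein inequality gives $\operatorname{Var}X\le r(aj)^2$. Since $\mathbb P(X\ge ar)\ge1/C$, Chebyshev's inequality yields
$$\mathbb E[X]\ge ar-aj\sqrt{Cr}.$$
This holds for every $x$. Restarting from the end of a best path every $r$ layers gives $\theta\ge a-aj\sqrt{C/r}$. Let $n\to\infty$ and then $a\uparrow c$. □

### D. Heavy tails

We convert schedules into paths for the lower bound, and paths into schedules for the upper bound. In both proofs $k\to\infty$ first, with $n$ fixed.

*Proof of Theorem III.1(a).* Fix $1<w_0<w<b$ and $\varepsilon\in(0,1)$. At each node $y$, take an independent Poisson process of *marks* $(t,z)$ with intensity $dt\,\mathbb P(\tau\in dz)$. Attach each mark to the site $(y,\lfloor t\rfloor)$. The largest mark of a site exceeds $z$ with probability $1-e^{-\mathbb P(\tau>z)}\le\mathbb P(\tau>z)$. We can thus couple marks and weights so that, in layers $t\ge1$, each weight is at least every mark of its site.

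Colour each mark red with probability $\varepsilon$ and blue otherwise. Use the blue marks above $Q(n)$ as timed jobs, and choose an optimal schedule on $(0,k]$ at speed $w_0$, without looking at their nodes. By Lemma III.2(i), its expected value is at least $(1-\varepsilon)k\Phi_n(w_0)-o(k)$. Given the schedule, the nodes of the timed jobs are independent and uniform, and the red marks are independent of them.

Take an integer $K$ large enough for Corollary III.4 and for $e^{-\varepsilon K\eta/w}\le\varepsilon$. Choose $m_0$ such that
$$\log_{w_0}m-2\ge\log_wm+K\qquad\text{for }m>m_0,$$
and assume $n>m_0$. Delete the free jobs with $m\le m_0$. The value lost per unit time is bounded by a constant independent of $n$.

We build a path by treating the remaining jobs in order and staying put between them. A job occupying $(s,t]$ is given the steps from layer $\lceil s\rceil$ to layer $\lfloor t\rfloor$. There are at least $\log_wm+K$ such steps, where $m=n$ for a timed job.

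- For a timed job, move to the node of its mark if it is within reach. By Corollary III.4, this succeeds with probability at least $1-\varepsilon$.
- For a free job, consider the nodes within $\log_wm$ steps of the current position. In the last $K$ layers of the job, the number of their red marks of value at least $Q(m)$ is Poisson with mean at least $\varepsilon K\eta/w$. Visit such a mark if there is one. This also succeeds with probability at least $1-\varepsilon$.

After a failure the path stays put. Both probabilities hold conditionally on the schedule and on all earlier moves. A success collects at least the value of the job, and different jobs collect in different layers. Therefore
$$\theta\ge(1-\varepsilon)^2\Phi_n(w_0)-O(1).$$
Lemma III.2(ii) absorbs the last term. Use (4) to let $w_0\uparrow b$, and let $\varepsilon\downarrow0$. □

*Proof of Theorem III.1(b).* Put $b=d$ in general and $b=d-1$ for undirected graphs. In either case, at most $3b^s$ nodes can reach a given node within $s$ steps. Fix $\varepsilon\in(0,1)$ and set
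$$w=b^{(1+\varepsilon)/(1-\varepsilon)},\qquad L=\log_wn,\qquad S=3\sum_{s\ge1}b^{-\varepsilon s}.$$

*Step 1: ranks.* The *rank* $\rho$ of a site is the least integer $m\ge2$ such that $Q(m)$ is at least its weight. Since $\mathbb P(\rho>m)\le1/m$, there is a constant $m_0\ge2$ with
$$\mathbb E[\rho^{1-\varepsilon};\rho>m_0]\le\frac1{2S}.$$
For $n>m_0$, call a site *small* if $\rho\le m_0$, *medium* if $m_0<\rho\le n$, and *giant* if $\rho>n$. Small sites contribute at most $Q(m_0)$ per layer to a path.

Define the *overrun* of a path with $s\ge1$ steps by
$$D=\sum_{\text{interior medium sites}}\log_w\rho\;-\;s.$$
For a site $\omega$, let $\xi^*(\omega)$ be the largest overrun of a path ending at $\omega$. Let $\xi(\omega)$ be the largest overrun of such a path that starts at a giant, or $-\infty$ if there is none. Both are independent of the weight of $\omega$.

We have $w^{(1-\varepsilon)D}=b^{-(1+\varepsilon)s}\prod\rho^{1-\varepsilon}$. Bound the maximum of this quantity by its sum over all choices of the medium sites and the initial site, made backwards from $\omega$. Each choice contributes a factor of at most $S$, and each medium site a further factor of at most $1/(2S)$ in expectation. Requiring the initial site to be a giant adds a factor of at most $1/n$. Thus
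$$\mathbb E\big[w^{(1-\varepsilon)\xi^*}\big]\le\sum_{i\ge0}\frac{S^{i+1}}{(2S)^i}=2S,\qquad\mathbb E\big[w^{(1-\varepsilon)\xi}\big]\le\frac{2S}n.\tag{9}$$
Call $\omega$ *bad* if $\xi(\omega)>-L$. By (9), uniformly in $\omega$,
$$\mathbb P(\omega\text{ is bad})\le2Sn^{-\varepsilon},\qquad\mathbb E[\xi(\omega)^+]=O(1/n).\tag{10}$$

*Step 2: the schedule.* Take a path attaining $T(k)$, extend it by one step, and cut it at its giants in layers $1,\dots,k$. Use a machine of speed $w$. To each medium site assign the free job with $m=\rho$, whose value is at least the weight of the site. To a giant in layer $t$ assign a job on $(t-L,t]$ whose value is the giant's weight.

Suppose a piece runs from one giant to the next and the second is not bad. Its overrun is then at most $-L$. Its free jobs and the job of its final giant therefore fit in the time interval of the piece.

In every other piece, discard the job of the final giant, if any. Then discard free jobs one at a time until the rest fit. Each free job lasts at most $L$, so those discarded last at most $D^++L$ in total. By Lemma III.2(ii), their value is at most $(D^++L)\Phi_n(w)$.

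The expected loss in the first and last pieces is $o(k)$. Indeed, (9) shows that the largest $(\xi^*)^+$ over $n(k+1)$ sites has mean $O(\ln k)$, and the largest weight has mean $o(k)$. For the other pieces, sum over all bad giants, whether or not they lie on the path. By independence, (10) and Lemma III.2(iii), the expected loss per layer is at most
$$2Sn^{-\varepsilon}\,n\,\mathbb E[\tau;\tau>Q(n)]+\big(O(1/n)+2SLn^{-\varepsilon}\big)\Phi_n(w)=o(\Phi_n(w)).$$

*Step 3: passing to Poisson jobs.* At each node $y$ take marks with intensity $(1+\varepsilon)\,dt\,\mathbb P(\tau\in dz)$ on $z>Q(n)$, now attached to $(y,\lceil t\rceil)$. For large $n$ we have $1-e^{-(1+\varepsilon)p}\ge p$ whenever $p\le1/n$. We can therefore couple so that every giant carries a mark at least as large as its weight.

Raise the speed to $w^{1+\varepsilon}$. For large $n$ this shortens timed jobs by at least one time unit, so the job of each such mark fits inside the interval assigned to its giant. By Lemma III.2(i),
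$$\theta\le Q(m_0)+(1+\varepsilon)\Phi_n(w^{1+\varepsilon})+o(\Phi_n(w)).$$
Apply (4) and Lemma III.2(ii), and let $\varepsilon\downarrow0$. This completes the proof of Theorem III.1. □

For $\beta>1$, let $\kappa_\beta$ be the optimal rate of a machine that runs only timed jobs of unit duration, with intensity $dt\,\beta z^{-\beta-1}dz$ on $z>0$. It is positive. It is at most the expected largest value in a unit interval, which is finite.

**Proposition III.5.** *If $\mathbb P(\tau>z)\sim(\zeta/z)^\beta$ with $\beta>1$, then*
$$\Phi_n(b)\sim\kappa_\beta\,\zeta\,n^{1/\beta}(\log_bn)^{1/\beta-1}.\tag{11}$$

*Proof.* Let $L=\log_bn$. Free jobs contribute $O(n^{1/\beta}/L)$ per unit time, which is negligible in (11). Adding timed jobs of value at most $Q(n)$ would contribute no more than this order. Above $Q(n)$, the tail of $\tau$ is uniformly within a factor $1+o(1)$ of $(\zeta/z)^\beta$. By monotone coupling and thinning, we may therefore use timed jobs only, with tail intensity $n(\zeta/z)^\beta$ on all $z>0$. Rescaling time by $L$ and values by $\zeta(nL)^{1/\beta}$ gives the problem that defines $\kappa_\beta$. □

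## IV. The Best Dependency Graph

Let $J_n^*$ be the infimum of $J(\mathcal G,P)$ over all undirected dependency graphs on $n$ nodes and all their consensus matrices. The degrees are unrestricted. Define
$$\Psi_n=\inf_{b>1}\frac{\Phi_n(b)}{g(b)}.$$

**Theorem IV.1.** *For every distribution of $\tau$, we have $J_n^*\ge(1-o(1))\Psi_n$. Conversely, for even $n$ there are degrees $d_n$, bounded by a universal constant, such that a random $d_n$-regular graph with weight $1/d_n$ on each edge satisfies, with probability tending to one,*
$$J\le\begin{cases}(1.002+o(1))\,\Psi_n,&\tau\text{ heavy-tailed},\\(1.034+o(1))\,\Psi_n,&\tau\text{ light-tailed}.\end{cases}$$

*Proof.* For the lower bound, take any sequence of undirected designs with $\gamma(P_n)>0$. It suffices to treat subsequences along which $\sigma(P_n)$ has a limit $\sigma_\infty$.

If $0<\sigma_\infty<1$, apply Theorem III.1(a) with $\sigma_b=\sigma_\infty$.

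If $\sigma_\infty=0$, the theorem applies to every $b$. It gives $J\ge\theta\ge(1-o(1))g(b)\Psi_n$, and we let $b\to\infty$.

If $\sigma_\infty=1$, fix $\delta>0$ and put $\ell=\lceil\delta/\gamma(P_n)\rceil$. Let $\mathcal G_n^\ell$ join the nodes at distance at most $\ell$. Then $P_n^\ell$ is a consensus matrix for $\mathcal G_n^\ell$, and $\sigma(P_n^\ell)\le e^{-\delta}$. Counting only every $\ell$-th layer shows that $\theta(\mathcal G_n)\ge\theta(\mathcal G_n^\ell)/\ell$. Choose $b$ with $\sigma_b=e^{-\delta}$. Since $\ell\gamma(P_n)\to\delta$,
$$J\ge(1-o(1))\frac{\Phi_n(b)}\delta\ge(1-o(1))\frac{1-e^{-\delta}}\delta\,\Psi_n.$$
Let $\delta\downarrow0$.

For the upper bound we round $b$ to an integer. Put $h(b)=\ln b/g(b)$. By (4), raising $b$ to $b'$ multiplies $\Phi_n/g$ by at most $h(b')/h(b)$.

With $u=\frac12\ln b$ we have $g=1-1/\cosh u$, and $h'$ has the sign of $\tanh(u/2)\cosh(u)/u-1$. The ratio here increases with $u$, since its logarithmic derivative exceeds $\coth u-1/u>0$. At $b=20$ it equals $0.994\ldots$ Hence $h$ decreases on $(1,20]$, and we may assume $b\ge20$.

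On $[20,\infty)$ the function $1/\ln b-1/\sqrt b$ has maximum $0.118\ldots<1/8$. Therefore
$$\frac{h'(b)}{h(b)}=\frac1{b\ln b}-\frac{\sqrt b+1}{\sqrt b(\sqrt b-1)(b+1)}\le\frac1{b\ln b}-\frac1{b^{3/2}}-\frac2{b^2}\le\frac1{8b}-\frac2{b^2}\le\frac1{512}.$$
Rounding up thus costs a factor of at most $e^{1/512}<1.002$. Replacing any $b>2^{22}$ by $2^{22}$ costs at most $1/g(2^{22})<1.001$. So some integer $b_n\in[20,2^{22}]$ has $\Phi_n(b_n)/g(b_n)\le1.002\,\Psi_n$.

Take $d_n=b_n+1$ and apply Friedman's theorem and Theorem III.1(b). Only finitely many degrees occur, so the error terms are uniform. For light tails, (4) adds a factor of at most $\ln22/\ln20$, and $1.002\ln22/\ln20<1.034$. □

## V. Numerical Evaluation

We evaluate our formulas for the three distributions of [1], with variability parameter $v=1$. No simulation is involved. The table concerns near-Ramanujan graphs of degree 63 as $n\to\infty$.

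| Distribution | Heuristic [1, Eq. (16)] | Theorem III.1 |
|---|---|---|
| Uniform on $[0,2]$ | $1.9844$ | $1.9881\le\theta\le1.9886$ |
| Exponential | $5.73$ | $7.08\le\theta\le7.13$ |
| Pareto, $\beta=3$ | constant in $n$ | $\theta\sim2\kappa_3\,n^{1/3}(\log_{62}n)^{-2/3}$ |

*a) Uniform.* Here $\mathbb P(\tau\ge2-2/b)=1/b$, so $\Phi_n(b)\ge2-2/b\ge2g(b)$. Hence $\Psi_n\ge2$, and the clique is asymptotically optimal among all undirected designs. This confirms the prediction of [1].

*b) Exponential.* Now $\Phi_n(b)$ is the root $c>1$ of $c-1-\ln c=\ln b$. Minimizing over $b$ gives $\Psi_n\approx9.446$, while degree 63 gives $\Phi_n(64)/g(62)\approx9.496$. For large even $n$ we therefore have $9.44\le J_n^*\le9.50$, and degree 63 is within 0.6% of the optimum. The clique has $J\sim\ln n$.

*c) Pareto.* By (4), the convergence in (11) is uniform on compact ranges of $b$. As in the proof of Theorem IV.1, such ranges suffice to approximate $\Psi_n$. It remains to minimize $(\ln b)^{1-1/\beta}/g(b)$. The minimizer is $b=e^{2u}$, where $u>0$ solves
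$$(1-1/\beta)(\cosh u-1)=u\tanh u.$$
For $\beta=3$ this gives $b\approx61.81$. Rounding to 62 raises the objective by a relative amount of about $3\cdot10^{-7}$. Random 63-regular graphs are thus asymptotically within a factor $1+10^{-6}$ of the best undirected design. The heuristic of [1], which also gives each node a self-weight, suggests degree 21.

## VI. Related work and Discussion

For light tails, upper bounds in terms of the degree are due to Baccelli and Konstantopoulos [2], Rajsbaum and Sidi [3], and Chang and Nelson [4]. We claim no novelty for $\theta\le\Phi_n(d+1)$. Vishnoi [5] and Zeng et al. [6] study how the slowdown scales with the network, and [1, Prop. III.3] is derived from [6].

One comparison needs care. As printed, the upper bound in [1, Eq. (13)] divides its degree term by the diameter. For exponential times and $t=1/2$ it tends to $8\ln2<5.6$ on long rings of any fixed degree. Yet greedy steps give $\theta\ge\sum_{i=1}^{201}1/i>5.8$ at degree 200. That formula therefore cannot hold at large diameter, which explains its conflict with our table.

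The closest work on heavy tails is by Zeng, Tan and Xia [7]. For regularly varying times, they route a path through the largest weight in a window whose length is the diameter. This already shows that throughput vanishes on networks of exponential growth. Our timed jobs refine that idea, and (5) gives the exact first-order term without regular variation. Hambly and Martin [12] describe heavy-tailed last-passage times in the plane through a Poisson process of large weights. Baslingker, Spivak and Virág [13] recently obtained estimates on lattices for all distributions, up to dimension-dependent constants.

Several ingredients have precedents. Exponential test functions are a standard link between spectral radius and volume growth [14, Ch. 6]. Lubetzky and Peres [15] and Sardari [16] showed that typical distances in Ramanujan graphs are asymptotic to $\log_{d-1}n$. Benjamini and Schramm [17] found expanding trees inside expanding graphs, and the second-moment argument on a tree follows Lyons and Pemantle [18]. What we add is a bound on every space-time cut at the sharp rate $b$, a conversion of the resulting flow into a tree at the same rate, and the two-way comparison with the scheduling problem (3). Ramanujan graphs were proposed for consensus at a given degree in [19]. Theorem IV.1 imposes no degree budget and charges only for waiting time.

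Our results have limits. They are asymptotic, and convergence in $n$ may be slow. The criterion $J$ comes from a worst-case iteration bound, so a particular learning problem may favour another graph. For light tails the factor in (6) remains. For directed graphs we prove the lower bound only under (D), and we do not determine the best directed topology.

## VII. Conclusions

A spectral gap forces delays to spread at least as fast as on a tree with a corresponding branching rate. Ramanujan graphs meet this limit asymptotically for every heavy-tailed distribution and come close to it for every light-tailed one. For large clusters, choosing an undirected topology and its weights therefore reduces, up to at most 3.4% in $J$, to choosing the degree of a random regular graph.
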